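# Discrete least squares polynomial approximation without truncation – a Remez inequality on lower sets and instance optimality in expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds in expectation for least squares with independent random samples are usually proved for a truncated or conditioned estimator. They contain a remainder that does not vanish with the best approximation error, and for general approximation spaces this is unavoidable. We show that neither truncation nor remainder is needed for polynomial spaces with a downward closed index set. Consider the uniform, Chebyshev or any other tensorized Jacobi measure on a cube of finite or countable dimension. Let $m$ be the dimension of the polynomial space and $K$ the supremum of its inverse Christoffel function. If the number $n$ of samples satisfies $n/\ln n\ge CK$, then for every square integrable Hilbert-valued function the mean square error of plain least squares is at most $1+5K/n$ times the squared best approximation error. The constant $C$ depends only on the univariate measure. The same holds for Christoffel-weighted least squares, with $m$ in place of $K$. Moreover, whenever $n_0$ samples give stability with probability one half, of the order of $n_0\ln n_0$ samples give instance optimality in expectation. The main tool is a dimension-free Remez inequality for downward closed polynomial spaces. We apply the results to elliptic PDEs with random inclusions.

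**Keywords:** polynomial approximation, least squares, instance optimality, Remez inequality, downward closed sets, parametric PDEs.

**AMS classification:** 41A10, 41A17, 41A63, 60B20, 65D15

## 1 Introduction

Uncertainty quantification often leads to a partial differential equation $\mathcal D(u,y)=0$ that depends on a random vector $y\in\Gamma:=[-1,1]^d$ with law $\rho$, where $d$ is finite or $d=+\infty$. The solution map $y\mapsto u(y)$ takes values in a Hilbert space $X$. It is commonly approximated in $L^2(\Gamma,X,\rho)$ by an element of $X\otimes\mathbb P_\Lambda$, where

$$\mathbb P_\Lambda:=\mathrm{Span}\{y^\nu:\nu\in\Lambda\},\qquad m:=\#(\Lambda),$$

and $\Lambda$ is a finite set of finitely supported multi-indices of the following kind.

**Definition 1.** *The set $\Lambda$ is downward closed, or lower, if it contains the rectangle $\mathcal R_\nu:=\{\nu':\nu'_j\le\nu_j\text{ for all }j\}$ whenever it contains $\nu$.*

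Let $e_m(u)$ be the error of best approximation in $X\otimes\mathbb P_\Lambda$. Let $P_m^nu$ be the least-squares fit to the values of $u$ at $n$ independent points drawn from $\rho$. Chkifa, Cohen, Migliorati, Nobile and Tempone [1], building on [2], analyzed this method through the supremum $K(\Lambda)$ of the inverse Christoffel function of $\mathbb P_\Lambda$. Suppose that $\|u(y)\|_X\le L$ on $\Gamma$ and that, for some $s>0$,

$$\frac n{\ln n}\ge\frac{K(\Lambda)}\kappa,\qquad\kappa:=\frac{1-\ln2}{2+2s}.\tag{1}$$

Then the truncation $\tilde P_m^nu$ of $P_m^nu$ at level $L$ satisfies

$$\mathbb E\|u-\tilde P_m^nu\|^2\le\Big(1+\frac{4\kappa}{\ln n}\Big)e_m(u)^2+8L^2n^{-s}.\tag{2}$$

They also proved that, for every lower set, $K(\Lambda)\le m^2$ for the uniform measure and $K(\Lambda)\le m^{\ln3/\ln2}$ for the Chebyshev measure.

The truncation and the remainder in (2) are there because nothing is known about the estimator on the rare event that the Gram matrix is ill-conditioned. They have a cost. A bound $L$ must exist and be known, and the remainder dominates as soon as $e_m(u)$ decays quickly. For the inclusion problem in [1], the parameter $s$ must grow with $n$, and the number of samples rises from $m^2\ln m$ to $m^{2+1/d}$. We therefore ask the following question.

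*Is the plain estimator $P_m^nu$ instance optimal in expectation, that is, does $\mathbb E\|u-P_m^nu\|^2\le Ce_m(u)^2$ hold for all $u$, under a condition of the form (1) and uniformly over all lower sets?*

Earlier work has dealt with the ill-conditioned event in three ways; see also the survey [3].

1. The estimator can be set to zero on this event [4]. This dispenses with $L$, but leaves a remainder $2\|u\|^2n^{-s}$.

2. The sample can be modified, by redrawing it until it is stable [5], by subsampling [6], by sequential selection [7] or by volume sampling [8, 9]. These methods are instance optimal in expectation for any space, with $n=O(m)$ in [6, 7]. They require control over the points, which are no longer independent.

3. Mourtada [10] bounded the negative moments of the smallest eigenvalue of the Gram matrix under a small-ball hypothesis. For the uniform measure, this hypothesis follows from the inequalities of [11, 12]. The resulting bounds are exponential in the degree, which can be as large as $m-1$. Compensating for them by the probability of the ill-conditioned event requires $n$ to be at least of the order of $K(\Lambda)$ times the degree, that is $m^3$ for univariate Legendre polynomials.

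The purpose of this paper is to answer the question positively for a class of product measures that includes all tensorized Jacobi measures. We prove that

$$\frac n{\ln n}\ge C_0K(\Lambda)\quad\Longrightarrow\quad\mathbb E\|u-P_m^nu\|^2\le\Big(1+\frac{5K(\Lambda)}n\Big)e_m(u)^2\tag{3}$$

for every $u\in L^2(\Gamma,X,\rho)$, with $C_0$ independent of $d$ and $\Lambda$. The result covers the weighted method of [4], for which $K(\Lambda)$ is replaced by $m$. To our knowledge, no remainder-free bound for independent samples was known at this sampling budget.

The proof rests on the following property of lower sets. If a polynomial is smaller than $m^{-ar}$ times its maximum outside some set, where $r\le m$ and $a$ is a constant, then an $r$-dimensional space of polynomials is concentrated on that set. This allows us to relate a very small eigenvalue of the Gram matrix to the presence of many moderately small eigenvalues, which is a very unlikely event.

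The setting is described in §2. In §3 we prove the above property and deduce a Remez inequality that is independent of $d$. In §4 we bound the moments of the stability constant, and show that stability with probability one half implies stability in the mean at the price of a logarithmic factor. The error bounds are proved in §5 and applied to elliptic PDEs in §6.

## 2 Discrete least-squares approximations

Throughout, $\rho=\otimes_j\rho_j$ is a product of Borel probability measures on $[-1,1]$, and $\Lambda$ is a lower set with $m\ge2$ elements. We write $\|\cdot\|$ for the norm of $L^2(\Gamma,\rho)$, $\|\cdot\|_\infty$ for the uniform norm on $\Gamma$, and $P_m$ for the orthogonal projector onto $\mathbb P_\Lambda$. Given an orthonormal basis $\mathbf L=(L_\nu)_{\nu\in\Lambda}$ of $\mathbb P_\Lambda$, we set

$$k(y):=\sum_{\nu\in\Lambda}L_\nu(y)^2,\qquad K(\Lambda):=\|k\|_\infty .$$

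The function $k$ does not depend on the basis. Hence $\sum_lf_l^2\le k$ for every orthonormal family $(f_l)$ in $\mathbb P_\Lambda$. In particular $k\ge1$, and

$$\|v\|\le\|v\|_\infty\le K(\Lambda)^{1/2}\|v\|,\qquad v\in\mathbb P_\Lambda.\tag{4}$$

Let $w:\Gamma\to(0,\infty)$ be a weight such that $d\mu:=w^{-1}d\rho$ is a probability measure, and define

$$K_w:=\sup_\Gamma wk,\qquad\overline K_w:=\int_\Gamma wk\,d\rho .$$

The choice $w=1$ is the method of [1], with $K_w=K(\Lambda)$. The choice $w=m/k$ is the method of [4], with $K_w=m$. In both cases $\overline K_w=m$.

The points $y^1,y^2,\dots$ are drawn independently from $\mu$. The empirical seminorm and the Gram matrix are

$$\|v\|_n^2:=\frac1n\sum_{i=1}^nw(y^i)v(y^i)^2,\qquad\mathbf G_n:=\frac1n\sum_{i=1}^nw(y^i)\mathbf L(y^i)\mathbf L(y^i)^T .$$

We denote the eigenvalues of a symmetric matrix by $\lambda_1\le\lambda_2\le\cdots$, and call

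$$S_n:=\sup_{v\in\mathbb P_\Lambda\setminus\{0\}}\frac{\|v\|^2}{\|v\|_n^2}=\frac1{\lambda_1(\mathbf G_n)}$$

the stability constant. All results are proved under the following hypothesis, where $|B|$ denotes Lebesgue measure.

**Assumption 1.** *There are constants $A\ge1$, $0<\gamma\le1$ and $\beta\ge1$ such that*

(i) *$\rho_j(B)\le A|B|^\gamma$ for all $j$ and all Borel sets $B\subset[-1,1]$;*

(ii) *$K(\Lambda)\le m^\beta$;*

(iii) *$w\ge m^{-\beta}$ on $\Gamma$.*

By [1, Lemmas 1 and 2], conditions (i) and (ii) hold for every lower set with $(A,\gamma,\beta)=(1,1,2)$ for the uniform measure, and with $(1,\frac12,\frac{\ln3}{\ln2})$ for the Chebyshev measure.

They also hold for every tensorized Jacobi measure. The univariate density belongs to some $L^p$ with $p>1$, which gives (i). The orthonormal polynomial of degree $l$ is bounded by $(l+1)^\theta$ for some $\theta$, see [1, (67)]. Hence the tensorized basis satisfies $\|L_\nu\|_\infty\le\#(\mathcal R_\nu)^\theta\le m^\theta$, which gives (ii). Given (ii), condition (iii) holds for $w=1$ and for $w=m/k$.

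By (i), a nonzero polynomial vanishes only on a null set. Therefore, if $U\subset\mathbb P_\Lambda$ is a fixed subspace of dimension $j$, each of the first $j$ points almost surely lowers by one the dimension of the space of elements of $U$ that vanish at all points so far. In particular, $S_n<\infty$ almost surely when $n\ge m$.

We use the following case of the matrix Chernoff inequality [13, Theorem 1.1]. If $\mathbf X_i$ are independent positive semidefinite $D\times D$ matrices of norm at most $R$, and $\sum_i\mathbb E\mathbf X_i\succeq\lambda\mathbf I$, then

$$\Pr\Big(\lambda_1\Big(\sum_i\mathbf X_i\Big)\le\frac{2\lambda}3\Big)\le De^{-\lambda/(18R)}.\tag{5}$$

**Remark 1.** No statement like (3) holds for general spaces, even for the span of one polynomial. Let $\rho$ be uniform on $[-1,1]$, and let $\psi$ be a continuous function that vanishes on $[-1,0]$, with $\|\psi\|=1$ and $\|\psi\|_\infty<2$. Let $V$ be spanned by a polynomial at uniform distance at most $\eta$ from $\psi$. For small $\eta$, the space $V$ has $K\le4$ and approximates $\pm\psi$ with error at most $\eta$. With probability $2^{-n}$ all samples of $\pm\psi$ vanish. Hence every estimator has mean square error at least $2^{-n}$ for one of the two signs, however small $\eta$ is.

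## 3 A Remez inequality for multivariate polynomials on lower sets

Write $|\nu|:=\sum_j\nu_j$. For $\nu\in\Lambda$ we have $|\nu|+1\le\#(\mathcal R_\nu)\le m$. Thus the elements of $\mathbb P_\Lambda$ have degree less than $m$, and together they involve fewer than $m$ variables. Checking on monomials, we also see that

$$v\in\mathbb P_\Lambda,\quad p\in\mathbb P_{\mathcal R_\alpha}\quad\Longrightarrow\quad p\,\partial^\alpha v\in\mathbb P_\Lambda.\tag{6}$$

We shall compare the polynomials in (6) with $v$ pointwise. The first step is an elementary lemma of Cartan type. The idea of differentiating repeatedly while discarding small exceptional sets is taken from Nazarov's proof of the Turán lemma [14].

**Lemma 1.** *Let $0<\varepsilon\le1$ and $M:=2m^2(Am/\varepsilon)^{1/\gamma}$. For $v\in\mathbb P_\Lambda$ and $|\alpha|\le m$,*

$$\rho\big(\{|\partial^\alpha v|>M^{|\alpha|}|v|\}\big)\le\varepsilon .$$

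**Proof:** Let $p$ be a univariate polynomial of degree at most $m$, with complex roots $z_l$. Since $p'/p=\sum_l(t-z_l)^{-1}$, the inequality $|p'(t)|>M|p(t)|$ forces $t$ to lie within $m/M$ of a root. It therefore holds on a set of length at most $2m^2/M$. By (i) and Fubini's theorem, for all $h\in\mathbb P_\Lambda$ and all $j$,

$$\rho(\{|\partial_jh|>M|h|\})\le A(2m^2/M)^\gamma=\varepsilon/m .$$

We apply this to each of the $|\alpha|$ successive differentiations that lead from $v$ to $\partial^\alpha v$, and take the union of the exceptional sets. ∎

The second step shows that multiplication by a polynomial of low degree cannot cause much cancellation.

**Lemma 2.** *For $h\in\mathbb P_\Lambda$ and $p\in\mathbb P_{\mathcal R_\alpha}$,*

$$\|p\|_\infty\|h\|_\infty\le2(16m^3)^{|\alpha|}\|ph\|_\infty .$$

**Proof:** Let $|h|$ attain its maximum at $y^*$. Let $Q\subset\Gamma$ be a product of intervals of length $1/(2m^3)$ that contains $y^*$. Markov's inequality gives $\|\partial_jh\|_\infty\le m^2\|h\|_\infty$. As $h$ involves fewer than $m$ variables, $|h|\ge\frac12\|h\|_\infty$ on $Q$.

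By Chebyshev's inequality, a univariate polynomial of degree $l$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2x)^l$ on $[-x,x]$ for $x\ge1$; see [15] for both classical inequalities. After rescaling, we apply this with $x=8m^3$ in each variable and obtain $\|p\|_\infty\le(16m^3)^{|\alpha|}\sup_Q|p|$. The lemma follows. ∎

The next result is the core of the paper: outside a small set, each element of $\mathbb P_\Lambda$ dominates a subspace of any prescribed dimension. We set

$$a_0:=13+\frac{1+\log_2A}\gamma .$$

**Proposition 1.** *Let $v\in\mathbb P_\Lambda$ with $\|v\|_\infty=1$, let $r\in\{1,\dots,m\}$, and let $0<\varepsilon\le1$. There exist a subspace $W\subset\mathbb P_\Lambda$ with $\dim W\ge r$ and a set $Z$ with $\rho(Z)\le\varepsilon$ such that*

$$|f(y)|\le\big(m^{a_0}\varepsilon^{-1/\gamma}\big)^r\,\|f\|_\infty\,|v(y)|,\qquad f\in W,\quad y\in\Gamma\setminus Z.\tag{7}$$

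**Proof:** Let $D_l:=\max_{|\alpha|=l}\|\partial^\alpha v\|_\infty$, so that $D_0=1$. Let $l$ be the largest integer in $\{0,\dots,r-1\}$ such that $D_l\ge(4m)^{-l}$. Choose $\alpha$ with $|\alpha|=l$ such that $h:=\partial^\alpha v$ satisfies $\|h\|_\infty=D_l$. By Lemma 1, we have $|h|\le M^l|v|$ outside a set $Z$ with $\rho(Z)\le\varepsilon$.

Suppose first that $l=r-1$. We take $W:=\{ph:p\in\mathbb P_{\mathcal R_\alpha}\}$. This is a subspace of $\mathbb P_\Lambda$ by (6), and its dimension is $\#(\mathcal R_\alpha)\ge l+1=r$. For $f=ph$ and $y\notin Z$, Lemma 2 yields

$$|f(y)|\le\|p\|_\infty M^l|v(y)|\le2(64m^4M)^l\|f\|_\infty|v(y)|.$$

Suppose now that $l<r-1$. Then $D_{l+1}<D_l/(4m)$, so the oscillation of $h$ over $\Gamma$ is at most $2mD_{l+1}<D_l/2$. Hence $|h|\ge\frac12(4m)^{-l}$ everywhere. We take $W:=\mathbb P_\Lambda$. For $f\in W$ and $y\notin Z$,

$$|f(y)|\le2(4m)^l\|f\|_\infty|h(y)|\le2(4mM)^l\|f\|_\infty|v(y)|.$$

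In both cases (7) follows, because $l\le r-1$ and, since $m\ge2$,

$$2\le64m^4M=128m^6(Am/\varepsilon)^{1/\gamma}\le m^{a_0}\varepsilon^{-1/\gamma}.\qquad∎$$

For a parameter $0<\delta\le1$, we now define

$$\ell:=\log_2\frac4\delta,\qquad a:=a_0+(\beta+\ell)\Big(\frac1\gamma+\frac12\Big).\tag{8}$$

Note that $\ell\ge2$ and $4/\delta\le m^\ell$. For $v\ne0$ and an integer $r\ge1$, we set

$$E_r(v):=\{y\in\Gamma:|v(y)|>m^{-ar}\|v\|_\infty\}.$$

**Lemma 3.** *For each nonzero $v\in\mathbb P_\Lambda$ and each $r\in\{1,\dots,m\}$, there is a subspace $W\subset\mathbb P_\Lambda$ with $\dim W\ge r$ such that*

$$\int_{\Gamma\setminus E_r(v)}f^2\,d\rho\le\frac\delta2\|f\|^2,\qquad f\in W.$$

**Proof:** We normalize $\|v\|_\infty=1$ and use Proposition 1 with $\varepsilon=m^{-\beta-\ell}$. Let $f\in W$ with $\|f\|=1$, so that $\|f\|_\infty^2\le m^\beta$ by (4) and (ii). The integral of $f^2$ over $Z$ is at most $m^{-\ell}\le\delta/4$. Outside $E_r(v)\cup Z$, (7) and (8) give

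$$f^2\le m^{2r(a_0+(\beta+\ell)/\gamma)}\,m^\beta\,m^{-2ar}=m^{\beta-(\beta+\ell)r}\le\delta/4 .$$

Adding the two contributions proves the lemma. ∎

For a Borel set $F\subset\Gamma$, let

$$\tau(F):=\int_Fk\,d\rho .$$

This is the trace of the concentration operator $f\mapsto P_m(\mathbf 1_Ff)$ on $\mathbb P_\Lambda$. It is at most $K(\Lambda)\rho(F)$.

**Theorem 1.** *Assume (i) and (ii), and let $a$ be given by (8) with $\delta=1$. If $\tau(F)<m/2$, then*

$$\|v\|_\infty\le m^{a(1+2\tau(F))}\sup_{\Gamma\setminus F}|v|,\qquad v\in\mathbb P_\Lambda.\tag{9}$$

**Proof:** Let $r:=\lfloor2\tau(F)\rfloor+1\le m$. If (9) fails for some $v$, then $E_r(v)\subset F$. By Lemma 3, there are $r$ orthonormal polynomials $f_l$ with $\int_Ff_l^2\,d\rho\ge\frac12$. Summing over $l$ gives $\tau(F)\ge r/2$, which contradicts the choice of $r$. ∎

The multivariate Remez inequality of Brudnyi and Ganzburg [16] is stated in terms of the degree and depends on $d$. The dimension-free estimates of [11, 12] are stated in terms of the degree and concern the distribution of $|v|$. Inequality (9) involves neither $d$ nor the degree. It is closer in spirit to Nazarov's uncertainty principle [14], whose exponent is also the trace of a concentration operator.

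**Remark 2.** The linear dependence of the exponent on $\tau(F)$ is optimal up to the factor $\ln m$. Take $d=1$, the Chebyshev measure, and $F=(\cos\theta,1]$ with $0<\theta<\pi/4$. Then $\tau(F)\le(2m-1)\theta/\pi\le(m-1)\theta$. The Chebyshev polynomial of degree $m-1$ of the interval $[-1,\cos\theta]$ is bounded by $1$ outside $F$. Its value at $1$ is $T_{2m-2}(1/\cos\frac\theta2)\ge\frac12e^{(m-1)\theta}\ge\frac12e^{\tau(F)}$.

A power of $m$ is also needed in (9) when $\tau(F)<1$. Take the uniform measure, $\Lambda=\{0,1\}^d$, $v=\prod_j\frac{1+y_j}2$ and $F=\{v>m^{-1/8}\}$. Since $-\ln v$ is a sum of $d$ independent exponential variables, $\rho(F)\le(d\ln2/8)^d/d!$. Hence $\tau(F)\le4^d\rho(F)\le(e\ln2/2)^d<1$, whereas $\|v\|_\infty\ge m^{1/8}\sup_{\Gamma\setminus F}|v|$.

## 4 Moments of the stability constant

It is useful to allow a part of $\Gamma$ on which $wk$ is large to be discarded.

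**Definition 2.** *A number $N>0$ is $\delta$-admissible if the set $\Gamma_0:=\{wk\le\delta N\}$ satisfies $\int_{\Gamma_0}f^2\,d\rho\ge\delta\|f\|^2$ for all $f\in\mathbb P_\Lambda$.*

The number $K_w$, if finite, is $1$-admissible. Every $\delta$-admissible number satisfies $N\ge m$, because

$$\delta m\le\int_{\Gamma_0}k\,d\rho=\int_{\Gamma_0}wk\,d\mu\le\delta N.$$

### 4.1 The tail of the stability constant

In this subsection $N$ is $\delta$-admissible, and $a$ and $\ell$ are given by (8). We begin with a small-ball estimate for a single polynomial.

**Lemma 4.** *For every nonzero $v\in\mathbb P_\Lambda$ and every integer $r\ge1$,*

$$\mu\big(\{|v|\le m^{-ar}\|v\|_\infty\}\big)\le e^{-r/(2N)}.$$

**Proof:** Let $r\le m$. Lemma 3 and Definition 2 provide $r$ orthonormal polynomials whose squares have integral at least $\delta/2$ over $E_r(v)\cap\Gamma_0$. Therefore

$$\frac{\delta r}2\le\int_{E_r(v)\cap\Gamma_0}wk\,d\mu\le\delta N\mu(E_r(v)).$$

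The complement of $E_r(v)$ thus has measure at most $1-r/(2N)\le e^{-r/(2N)}$.

Let now $r>m$, and normalize $\|v\|_\infty=1$. We use Proposition 1 with $m$ in place of $r$ and $\varepsilon=m^{-\beta}e^{-r/m}$. Then $W=\mathbb P_\Lambda$ contains $f=1$. Since $e\le m^2$, outside $Z$ we have

$$|v|\ge m^{-(a_0+\beta/\gamma)m}e^{-r/\gamma}\ge m^{-(a_0+(\beta+2)/\gamma)r}>m^{-ar}.$$

By (iii), $\mu(Z)\le m^\beta\varepsilon=e^{-r/m}\le e^{-r/N}$. ∎

Next we show that the probability of having $r$ small eigenvalues decays geometrically in $r$. Tail bounds for interior eigenvalues are given in [17]. We need the factor $r$ in the exponent, and obtain it by the classical device of additive compound matrices.

**Lemma 5.** *For $r\in\{1,\dots,m\}$,*

$$\Pr\big(\lambda_r(\mathbf G_n)\le2\delta/3\big)\le\big(me^{-n/(18N)}\big)^r.$$

**Proof:** Let $\mathbf X_i:=\frac1n\mathbf 1_{\Gamma_0}(y^i)w(y^i)\mathbf L(y^i)\mathbf L(y^i)^T$ and $\mathbf H:=\sum_i\mathbf X_i$. Then $\mathbf H\preceq\mathbf G_n$ and $\mathbb E\mathbf H\succeq\delta\mathbf I$.

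For a symmetric matrix $\mathbf B$, let $\mathbf B^{[r]}$ be the operator on $\bigwedge^r\mathbb R^m$ defined by

$$\mathbf B^{[r]}(x_1\wedge\dots\wedge x_r):=\sum_{l=1}^rx_1\wedge\dots\wedge\mathbf Bx_l\wedge\dots\wedge x_r .$$

It is symmetric and depends linearly on $\mathbf B$. Its eigenvalues are the sums of $r$ eigenvalues of $\mathbf B$ with distinct indices.

Since $\mathbf X_i$ has rank at most one, $\mathbf X_i^{[r]}$ is positive semidefinite with norm at most $\delta N/n$. Moreover $\mathbb E\mathbf H^{[r]}\succeq r\delta\mathbf I$. If $\lambda_r(\mathbf G_n)\le2\delta/3$, then $\lambda_1(\mathbf H^{[r]})\le2r\delta/3$. We conclude by (5), with $D=\binom mr\le m^r$. ∎

The third lemma makes a small-ball estimate uniform over a subspace, by a sample compression argument in the manner of [18].

**Lemma 6.** *Let $U\subset\mathbb P_\Lambda$ be a fixed subspace of dimension $j$, with $1\le j\le n$, and let $t>0$. Suppose that $\mu(\{|v|\le t\|v\|_\infty\})\le p_0$ for all nonzero $v\in U$. Then*

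$$\Pr\Big(\exists\,v\in U\setminus\{0\}:\ \max_{i\le n}|v(y^i)|\le t\|v\|_\infty\Big)\le(2n)^jp_0^{\,n-j}.$$

**Proof:** Almost surely, the set $\{v\in U:\max_i|v(y^i)|\le1\}$ is a bounded polytope. On the event in question it contains an element of uniform norm at least $1/t$. By convexity it then has a vertex $v^*$ with $\|v^*\|_\infty\ge1/t$.

This vertex is the unique solution in $U$ of $j$ equations $v^*(y^i)=\pm1$, $i\in I$. There are at most $(2n)^j$ choices for $I$ and the signs. For each choice, the solution depends only on $(y^i)_{i\in I}$. The other $n-j$ points must all satisfy $|v^*(y^i)|\le1\le t\|v^*\|_\infty$, which has conditional probability at most $p_0^{\,n-j}$. ∎

We now combine the three lemmas. Set

$$b:=2a+\beta+\ell+2,\qquad C(\delta):=36(2b+7).\tag{10}$$

These constants depend only on $A,\gamma,\beta$ and $\delta$.

**Theorem 2.** *Let Assumption 1 hold, let $N$ be $\delta$-admissible, and let $n\ge2$. For every integer $r\ge1$,*

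$$\Pr(S_n\ge n^{br})\le2\big(2n\,e^{-n/(36N)}\big)^r.\tag{11}$$

*Moreover, if $q\ge1$ and $n/\ln n\ge C(\delta)\,qN$, then*

$$\mathbb E\big(S_n^q\,\mathbf 1_{\{S_n\ge3/(2\delta)\}}\big)\le n^{-2}.\tag{12}$$

**Proof:** The bound (11) is trivial unless $n>36N\ln2$, so we may assume $n\ge24m$. We split the sample into its first $n_1:=\lceil n/2\rceil$ points and the remaining $n_2$ points.

Identifying polynomials with their coordinates in the basis $\mathbf L$, let $U$ be the span of the eigenvectors of $\mathbf G_{n_1}$ with eigenvalue at most $2\delta/3$. This space depends only on the first part of the sample. By Lemma 5,

$$\Pr(\dim U>r)\le\big(me^{-n/(36N)}\big)^r,\tag{13}$$

the probability being zero if $r\ge m$.

Suppose that $S_n\ge n^{br}$, and put $t:=n^{-br/2}$. There is $v\in\mathbb P_\Lambda$ with $\|v\|=1$ and $\|v\|_n\le t$. Write $v=v_1+v_2$ with $v_1\in U$ and $v_2\perp U$. Then

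$$\frac{2\delta}3\|v_2\|^2\le\|v\|_{n_1}^2\le2t^2 .$$

Hence $\|v_2\|\le(3/\delta)^{1/2}t\le n^{\ell/2}t\le\frac12$, and so $\|v_1\|_\infty\ge\|v_1\|\ge\frac12$.

For every $i\le n$, condition (iii) gives $|v(y^i)|\le m^{\beta/2}n^{1/2}t$. Condition (ii) and (4) give $|v_2(y^i)|\le m^{\beta/2}n^{\ell/2}t$. Therefore

$$|v_1(y^i)|\le4n^{(\beta+\ell)/2}t\,\|v_1\|_\infty\le n^{(\beta+\ell+2-br)/2}\|v_1\|_\infty\le m^{-ar}\|v_1\|_\infty.\tag{14}$$

We have thus found a nonzero element of $U$ that satisfies (14) at all the last $n_2$ points.

Condition on the first part of the sample, and suppose that $1\le\dim U\le r$. Since $n_2-\dim U\ge n_2-m\ge n/4$, Lemmas 4 and 6 show that such an element exists with probability at most $(2n)^re^{-rn/(8N)}$. Together with (13), this proves (11).

To prove (12), put $x:=n/(36N\ln n)$, so that $x\ge2bq+7$ and $n\ge m$. By (11), $\Pr(S_n\ge n^{br})\le2n^{(2-x)r}$. By Lemma 5 with $r=1$, $\Pr(S_n\ge3/(2\delta))\le n^{1-x}$. We split the expectation according to whether $S_n<n^b$ or $n^{br}\le S_n<n^{b(r+1)}$ for some $r\ge1$. This bounds it by

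$$n^{bq+1-x}+2\sum_{r\ge1}n^{bq(r+1)+(2-x)r}\le n^{-5}+2\sum_{r\ge1}n^{-5r}\le5n^{-5}\le n^{-2}.\qquad∎$$

### 4.2 From stability in probability to stability in the mean

A condition in terms of $K_w$ may be more than stability requires. The next lemma shows that any sample size that is stable with probability one half yields an admissible number.

**Lemma 7.** *Let $\Theta\ge1$. If $\Pr(S_{n_0}\le\Theta)\ge\frac12$, then $N=640\,\Theta^2n_0$ is $\delta$-admissible with $\delta=1/(5\Theta)$.*

**Proof:** Let $H:=\{wk>\delta N\}$, where $\delta N=128\,\Theta n_0$. Fix $v\in\mathbb P_\Lambda$ with $\|v\|=1$, and let $x^2:=\int_{\Gamma\setminus H}v^2\,d\rho$. We must show that $x^2\ge\delta$.

Consider the independent random polynomials

$$h_i:=\mathbf 1_H(y^i)\frac{v(y^i)}{k(y^i)}\sum_{\nu\in\Lambda}L_\nu(y^i)L_\nu,\qquad h:=\sum_{i=1}^{n_0}h_i .$$

They satisfy

$$\mathbb E\|h_i\|^2=\int_H\frac{v^2}{wk}\,d\rho\le\frac1{\delta N},\qquad\|\mathbb Eh_i\|=\Big\|P_m\Big(\frac{\mathbf 1_Hv}{wk}\Big)\Big\|\le\frac1{\delta N}.$$

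Hence both $\mathbb E\|h\|^2$ and $\mathbb E\|h-h_i\|^2$ are at most

$$\frac{n_0}{\delta N}+\Big(\frac{n_0}{\delta N}\Big)^2\le\frac1{64\Theta}=:\eta^2 .$$

Since $h_i(y^i)=\mathbf 1_H(y^i)v(y^i)$, we have

$$(v-h)(y^i)=\mathbf 1_{\Gamma\setminus H}(y^i)v(y^i)-(h-h_i)(y^i).$$

As $h-h_i$ is independent of $y^i$, Minkowski's inequality gives $(\mathbb E\|v-h\|_{n_0}^2)^{1/2}\le x+\eta$.

On the event $\{S_{n_0}\le\Theta\}$ we have $1\le\|h\|+\Theta^{1/2}\|v-h\|_{n_0}$. Taking the $L^2$ norm over this event, we obtain

$$2^{-1/2}\le\eta+\Theta^{1/2}(x+\eta)\le\tfrac14+\Theta^{1/2}x .$$

Thus $x^2\ge(2^{-1/2}-\frac14)^2/\Theta\ge1/(5\Theta)$. ∎

**Theorem 3.** *Let Assumption 1 hold, and let $q\ge1$ and $n\ge2$.*

(a) *If $n/\ln n\ge C(1)\,qK_w$, then $(\mathbb ES_n^q)^{1/q}\le2$.*

(b) *Let $\Theta\ge1$ and $C_\Theta:=640\,\Theta^2\,C(1/(5\Theta))$. If $\Pr(S_{n_0}\le\Theta)\ge\frac12$ and $n/\ln n\ge C_\Theta\,qn_0$, then $(\mathbb ES_n^q)^{1/q}\le8\Theta$.*

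**Proof:** By (12), $\mathbb ES_n^q\le(3/(2\delta))^q+\frac14$. For (a) we take $\delta=1$ and $N=K_w$. For (b) we take $\delta$ and $N$ from Lemma 7, so that $3/(2\delta)=7.5\,\Theta$. ∎

Conversely, $\mathbb ES_n\le\Theta/2$ implies $\Pr(S_n\le\Theta)\ge\frac12$ by Markov's inequality. Under Assumption 1, stability in the mean and stability with probability one half therefore require the same number of samples, up to a logarithmic factor and a change in the constants.

## 5 Least-squares approximation of Hilbert-valued functions without truncation

Let $X$ be a separable real Hilbert space and $u\in L^2(\Gamma,X,\rho)$. We keep the notations $\|\cdot\|$, $\|\cdot\|_n$ and $P_m$ for $X$-valued functions, so that $e_m(u)=\|u-P_mu\|$. We observe $z^i=u(y^i)+\xi^i$, where the pairs $(y^i,\xi^i)$ are i.i.d. and

$$\mathbb E(\xi^i\,|\,y^i)=0,\qquad\mathbb E(\|\xi^i\|_X^2\,|\,y^i)\le\sigma^2 .$$

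For $n\ge m$, the estimator

$$u_n:=\operatorname*{argmin}_{v\in X\otimes\mathbb P_\Lambda}\sum_{i=1}^nw(y^i)\|z^i-v(y^i)\|_X^2$$

is almost surely unique. In the noiseless case we denote it by $P_m^nu$. Expanding in an orthonormal basis of $X$ shows that $\|v\|^2\le S_n\|v\|_n^2$ remains true on $X\otimes\mathbb P_\Lambda$.

**Theorem 4.** *Let Assumption 1 hold, let $n\ge2$, and set $C_0:=2C(1)$, which depends only on $A,\gamma,\beta$. The following hold for every $u\in L^2(\Gamma,X,\rho)$.*

(a) *If $n/\ln n\ge C_0K_w$, then*

$$\mathbb E\|u-u_n\|^2\le\Big(1+\frac{5K_w}n\Big)e_m(u)^2+\frac{5\overline K_w}n\,\sigma^2.\tag{15}$$

(b) *If $\Theta\ge1$, $\Pr(S_{n_0}\le\Theta)\ge\frac12$ and $n/\ln n\ge2C_\Theta n_0$, then in the noiseless case*

$$\mathbb E\|u-P_m^nu\|^2\le12\,\Theta\,e_m(u)^2.\tag{16}$$

**Proof:** Let $g:=u-P_mu$ and $\eta^i:=g(y^i)+\xi^i$. The polynomial $f:=u_n-P_mu$ is the least-squares fit to the data $\eta^i$, and

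$$\|u-u_n\|^2=e_m(u)^2+\|f\|^2.\tag{17}$$

Since a least-squares fit is an orthogonal projection of the data,

$$\|f\|^2\le S_n\|f\|_n^2\le\frac{S_n}n\sum_{i=1}^nw(y^i)\|\eta^i\|_X^2.\tag{18}$$

We decouple the two factors by leaving out one point. In both (a) and (b) we have $n\ge4$. Since $\mathbf G_n\succeq\frac{n-1}n\mathbf G_{n-1}$, it follows that $S_n\le\frac43S_{n-1}$. The variable $S_{n-1}$ is independent of $(y^n,\eta^n)$, and

$$\mathbb E\big(w(y^n)\|\eta^n\|_X^2\big)\le e_m(u)^2+\sigma^2 .$$

By the symmetry of (18) in the samples, for every $t\ge0$,

$$\mathbb E\big(\|f\|^2\mathbf 1_{\{S_n\ge t\}}\big)\le\frac43\,\mathbb E\big(S_{n-1}\mathbf 1_{\{S_{n-1}\ge3t/4\}}\big)\big(e_m(u)^2+\sigma^2\big).\tag{19}$$

Note also that $(n-1)/\ln(n-1)\ge n/(2\ln n)$, so the results of §4 apply to $S_{n-1}$ with $q=1$.

For (b), take $t=0$ and $\sigma=0$ in (19). Theorem 3(b) gives $\mathbb E\|f\|^2\le\frac{32}3\Theta\,e_m(u)^2$, and (16) follows from (17).

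For (a), take $t=2$ in (19), and use (12) with $\delta=1$ and $N=K_w$. This gives

$$\mathbb E\big(\|f\|^2\mathbf 1_{\{S_n\ge2\}}\big)\le\frac{4}{3(n-1)^2}\big(e_m(u)^2+\sigma^2\big)\le\frac{e_m(u)^2+\sigma^2}n.\tag{20}$$

On the event $\{S_n<2\}$ we argue as in [2, 4]. The coordinates of $f$ are $\mathbf G_n^{-1}\mathbf b$, where

$$\mathbf b:=\frac1n\sum_{i=1}^nw(y^i)\mathbf L(y^i)\eta^i\in X^m .$$

The terms of this sum are independent. They are centered, because $g$ is orthogonal to $X\otimes\mathbb P_\Lambda$. Therefore

$$\mathbb E\big(\|f\|^2\mathbf 1_{\{S_n<2\}}\big)\le4\,\mathbb E\|\mathbf b\|_{X^m}^2\le\frac4n\int_\Gamma wk\,\big(\|g\|_X^2+\sigma^2\big)\,d\rho\le\frac4n\big(K_we_m(u)^2+\overline K_w\sigma^2\big).\tag{21}$$

Finally $K_w\ge\overline K_w\ge\int w\,d\rho\ge1$, where the last step is the Cauchy–Schwarz inequality with $\int w^{-1}d\rho=1$. Adding (20) and (21) and using (17), we obtain (15). ∎

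With $w=1$, the theorem gives (3), and it applies under condition (1) as soon as $s$ exceeds a constant that depends only on $A,\gamma,\beta$. It thus suffices that $n$ be a large enough multiple of:

- $m^2\ln m$, for unweighted least squares with the uniform measure;
- $m^{\ln3/\ln2}\ln m$, for unweighted least squares with the Chebyshev measure;
- $m\ln m$, for the weight $w=m/k$ and any tensorized Jacobi measure.

The constants have not been optimized and are far too large for practical use. For the uniform measure, (8) and (10) give $a=20$, $b=46$ and $C_0=7128$.

**Remark 3.** Let $w=1$, and let $e_m(u)_\infty$ be the error of best approximation in $L^\infty(\Gamma,X)$. The argument of [1, Theorem 1] gives $\|u-P_m^nu\|\le(1+S_n^{1/2})\,e_m(u)_\infty$ almost surely. Under the condition of Theorem 3(a), we deduce

$$\big(\mathbb E\|u-P_m^nu\|^{2q}\big)^{1/(2q)}\le(1+\sqrt2)\,e_m(u)_\infty .$$

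The bound in probability of [1] therefore holds for moments as well, with the same constant.

## 6 Application to elliptic PDEs with random inclusions

Consider the uniformly elliptic problem

$$-\operatorname{div}\Big(\Big(\psi_0+\sum_{j=1}^dy_j\psi_j\Big)\nabla u\Big)=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,$$

where $d<\infty$ and $\psi_1,\dots,\psi_d$ have disjoint supports. Here $X=H_0^1(D)$ and $\rho$ is the uniform measure. In the isotropic case, [1, Lemma 3], which is based on [19], gives

$$e_m(u)^2\le\phi\exp\big(-c_0m^{1/d}\big)\tag{22}$$

for the total degree sets with $m>(2e/5)^d$, where $\phi$ and $c_0$ are positive constants. For the truncated estimator, [1, Theorem 2] deduces a mean square error of order $\exp(-c\,n^{1/(2d+1)})$. The exponent results from balancing (22) against the remainder in (2), and this balance is no longer needed.

**Corollary 1.** *Let $\rho$ be uniform, and let $\Lambda$ be a lower set with $m\ge2$ for which (22) holds. Set $\theta=2$ if $w=1$, and $\theta=1$ if $w=m/k$. Let $n\ge3$ be the smallest integer such that $n/\ln n\ge C_0m^\theta$. Then*

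$$\mathbb E\|u-P_m^nu\|^2\le2\phi\exp\Big(-c_0\Big(\frac n{2C_0\ln n}\Big)^{\frac1{\theta d}}\Big).$$

**Proof:** In both cases $K_w\le m^\theta$, so Theorem 4(a) applies, and $1+5K_w/n\le2$. The minimality of $n$ gives $m^\theta\ge n/(2C_0\ln n)$. We insert this in (22). ∎

For uniform samples, the plain estimator thus has the asymptotic rate $\exp(-c(n/\ln n)^{1/(2d)})$, and it uses no bound on the solution. We do not claim that this rate is optimal in $n$.

## 7 Conclusion

We have considered least-squares approximation on lower sets, for product measures and weights that satisfy Assumption 1. The plain estimator based on independent samples is instance optimal in expectation, in any dimension, under the usual sampling condition with a larger constant. Truncation, conditioning and resampling are therefore not needed for this purpose. Up to a logarithmic factor, any sample size that is stable with probability one half is sufficient. Both facts come from the way lower sets behave under differentiation and multiplication, which also yields a dimension-free Remez inequality.

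Several points remain open. We do not know whether the factor $m^{2a\tau(F)}$ in (9) can be replaced by $e^{C\tau(F)}$, or whether the logarithm in the sampling condition can be removed for all lower sets. Our proofs also use the boundedness of $\Gamma$, and do not cover Gaussian measures.
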